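# Smoothness of Coordinate Independent Convolutions

Claude

*Autonomous unpublished manuscript*

### The Exact Decay Condition for Schwartz Kernels on Closed Riemannian Manifolds

**Abstract.** Coordinate independent convolutions map smooth feature fields to smooth feature fields if their kernel is compactly supported. We determine how far this assumption can be relaxed for steerable Schwartz kernels, assuming structure group $\mathrm O(d)$ or $\mathrm{SO}(d)$, finite-dimensional field types and Levi-Civita transport. In every dimension $d\ge2$, such a kernel preserves smoothness on all closed manifolds *if and only if it decays faster than every exponential*. The condition is already necessary on each triaxial ellipsoid and on a generic positively curved 2-sphere. On these surfaces, a kernel with exponential decay rate $a$ guarantees between $a/\Lambda$ and $a/\Lambda+\frac12$ derivatives, where $\Lambda$ is the maximal Lyapunov exponent of the geodesic flow. Truncated scale-steerable convolutions diverge there exponentially in $C^1$, for suitable smooth inputs, as the cutoff radius grows.

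## 1 Introduction

Convolutional networks on a Riemannian manifold apply one shared kernel in all tangent spaces. Weiler, Forré, Verlinde and Welling [1] developed a general theory of these operations, which they call $GM$-*convolutions*. Smoothness plays a basic role in this theory: feature spaces consist of smooth sections, and it is the demand for smooth outputs that makes topology dictate a minimal structure group.

Theorem 7.7 of [1] shows that compactly supported kernels preserve smoothness. Definition 7.6 there suggests rapid decay as an alternative, without specifying a rate. The authors also point out that exact scale equivariance requires kernels of unbounded support. This leaves the question:

> *How far may a kernel reach before the convolution stops being smooth?*

On a flat torus, a round sphere or a closed hyperbolic surface, every integrable kernel works. We show that these examples are misleading. For steerable Schwartz kernels and Levi-Civita transport, we prove the following:

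- **An exact decay condition.** A kernel preserves smoothness on all closed $d$-manifolds, $d\geq 2$, exactly if it decays faster than every exponential (Theorem 4.5).
- **A regularity law.** On a positively curved sphere with a hyperbolic closed geodesic, the guaranteed output regularity equals the decay rate divided by the maximal Lyapunov exponent, up to half a derivative (Theorem 4.3). Such spheres are generic (Corollary 4.4).

For instance, on an ellipsoid with three different axes, the Gaussian $e^{-|v|^2}$ preserves smoothness and $1/\cosh|v|$ does not. The Schwartz kernel $\exp(-(1+|v|^2)^{1/4})$ maps some smooth scalar field to a field that is not even $C^1$. The same estimate shows that the cutoff of a scale-steerable kernel cannot be removed in $C^1$ on these surfaces (Corollary 4.6).

Section 2 explains the mechanism. Section 3 fixes definitions, Section 4 derives the results, and Section 5 discusses related work. The longer proofs are in the appendix.

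## 2 Overview and geometric intuition

A $GM$-convolution averages features over all geodesics that leave a point $p$. Moving $p$ slightly can move the far end of a long geodesic exponentially far. Each derivative of the output may therefore cost an exponential factor.

This cost is often only apparent. A displacement of $p$ can usually be compensated by turning the initial direction, and the convolution averages over directions.

The compensation fails where geodesics *focus*. Consider a hyperbolic closed geodesic and the family of geodesics that converge to it. If there are conjugate points, this family passes, to first order, through a common point $p$. Turning at $p$ then stays within the family, while a sideways displacement leaves it and is amplified exponentially. A smooth pattern far along the geodesic is thus imaged onto an exponentially fine pattern near $p$, with an amplitude proportional to the tail of the kernel.

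The difficulty is to exclude cancellation. The kernel may oscillate, and all other geodesics contribute as well. We use wave packets to isolate a single passage along the closed geodesic, and we show that later returns are too rare to cancel it.

## 3 Convolutions and the geodesic flow

Section 3.1 recalls $GM$-convolutions. Section 3.2 expresses them on surfaces through the geodesic flow, whose expansion is discussed in Section 3.3.

### 3.1 *GM*-convolutions

Let $M$ be a closed smooth Riemannian manifold of dimension $d\ge2$. Let $G=\mathrm O(d)$, or $G=\mathrm{SO}(d)$ with $M$ oriented, and let $GM$ be the corresponding bundle of orthonormal frames. Field types $\rho$ are finite-dimensional representations of $G$.

A feature field of type $\rho$ is a vector-valued function on $GM$ with $f(ug)=\rho(g)^{-1}f(u)$. A kernel on $\mathbb R^d$ is *steerable* if $K(gv)=\rho_{\rm out}(g)K(v)\rho_{\rm in}(g)^{-1}$. Let $\Phi_v(u)$ be the Levi-Civita transport of the frame $u$, for unit time, along the geodesic with initial velocity $uv$. The $GM$-convolution of [1] is
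$$
(K\star f)(u)=\int_{\mathbb R^d}K(v)\,f(\Phi_v u)\,dv. \tag{1}
$$

**Definition 3.1 (Decay rate and output regularity).** *For a steerable Schwartz kernel $K$, set*
$$
\begin{aligned}
a(K)&=\sup\{a\ge0:\ e^{a|v|}K(v)\text{ is bounded}\},\\
\operatorname{reg}_M(K)&=\sup\{\beta\ge0:\ K\star f\in C^\beta\text{ for all smooth }f\},
\end{aligned}
$$
*where $C^\beta$ denotes the Hölder spaces. The kernel* preserves smoothness *on $M$ if $\operatorname{reg}_M(K)=\infty$.*

All derivatives of $K$ are bounded. By interpolation on unit balls, each of them is $O(e^{-b|v|})$ for every $b<a(K)$.

### 3.2 Convolutions on surfaces

On an oriented surface, we identify oriented frames with their first vectors in the unit tangent bundle $SM$. Denote the geodesic flow by $\varphi_t$ and the rotation of tangent vectors by $R_\theta$. A function $F:SM\to\mathbb C$ has *weight* $m$ if $F(R_\theta v)=e^{im\theta}F(v)$.

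Restrict both field types to $\mathrm{SO}(2)$ and diagonalize them over $\mathbb C$. In polar coordinates, Eq. (1) becomes a matrix of operators
$$
(\mathcal C_kF)(v)=\int_0^{2\pi}e^{-im'\theta}\int_0^\infty k(t)\,F(\varphi_tR_\theta v)\,dt\,d\theta \tag{2}
$$
from weight $m$ to weight $m'$. The *profiles* $k$ are the matrix entries of $tK(t,0)$. The smallest of their decay rates is $a(K)$.

### 3.3 Expansion rates

**Definition 3.2 (Maximal Lyapunov exponent).** *For a closed surface, set*
$$
\Lambda=\lim_{t\to\infty}\frac1t\log\max_{v\in SM}\|d\varphi_t(v)\|.
$$

For every $\Lambda'>\Lambda$ and $j\ge1$, we have
$$
\|d^j\varphi_t\|\le C_j\,e^{j\Lambda'|t|}. \tag{3}
$$
Indeed, the $j$-th derivative solves the linearized equation with a source made of products of lower derivatives of total order $j$. Induction and variation of constants give the bound.

A closed geodesic of length $\ell$ is *hyperbolic* if its linearized return map has a real eigenvalue $\mu$ with $|\mu|>1$. Its *exponent* is $\lambda=\ell^{-1}\log|\mu|\le\Lambda$. It *has conjugate points* if it contains a conjugate pair when continued for all time.

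**Lemma 3.3 (Approximation by closed geodesics).** *A closed oriented surface with $\Lambda>0$ has hyperbolic closed geodesics with exponents arbitrarily close to $\Lambda$.*

*Proof:* This is Katok's closing argument [8]; see Appendix B. $\square$

## 4 The smoothness of convolution outputs

Section 4.1 gives the routine sufficient condition. Section 4.2 states the main estimate. We apply it to surfaces in Section 4.3, to arbitrary dimensions in Section 4.4, and to scale-steerable kernels in Section 4.5.

### 4.1 Sufficient decay

**Theorem 4.1 (Sufficient decay).** *Let $K$ be a steerable Schwartz kernel. If $a(K)=\infty$, then $K$ preserves smoothness on every closed manifold. On a closed oriented surface, smooth inputs give outputs in $C^\beta$ whenever $\beta\Lambda<a(K)$.*

*Proof:* The map $\Phi_v$ is the time-$|v|$ flow of a vector field from a compact family on $GM$. Its $j$-th derivatives are therefore $O(e^{Cj|v|})$. If $a(K)=\infty$, we may differentiate Eq. (1) under the integral arbitrarily often.

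On a surface, Eq. (3) and interpolation give $\|F\circ\varphi_t\|_{C^\beta}=O(e^{\beta\Lambda't})$ for smooth $F$. Choose $\Lambda'>\Lambda$ with $\beta\Lambda'<a(K)$ and insert this bound in Eq. (2). $\square$

### 4.2 The focusing inequality

For a profile $k$, define
$$
A(r)=\sup_{t\ge r}|k(t)|,\qquad B(r)=\int_r^\infty\big(|k|+|k'|+|k''|\big)\,dt,\qquad \|k\|_J=\sum_{j\le J}\|k^{(j)}\|_{L^1}.
$$
The next theorem bounds a single value of the profile in terms of the regularity of the convolution.

**Theorem 4.2 (Focusing inequality).** *Let $M$ be a closed oriented surface with a hyperbolic closed geodesic that has conjugate points and exponent $\lambda>0.95\Lambda$. Fix weights $m,m'$ and numbers $\beta>\frac12$, $N\in\mathbb N$, $L>0$ and $0<\varepsilon\le\lambda/100$. Put $c=\varepsilon/\lambda$. There are $C,J,T_0$ with the following property.*

*Let $k$ be a Schwartz profile that vanishes near $0$ and satisfies $\|\mathcal C_kF\|_{C^\beta}\le\mathcal N\|F\|_{C^N}$ for all smooth $F$ of weight $m$. Then, for all $T\ge T_0$,*
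$$
|k(T)|\le C\Big(\mathcal N e^{-[(\beta-\frac12)\lambda-(40N+7)\varepsilon]T}+e^{-\varepsilon T}B(T-2)+\sum_{j\ge1}A\big((1+jc)T\big)+e^{-LT}\|k\|_J\Big). \tag{4}
$$

*Proof:* See Appendix A. $\square$

The sum accounts for later returns of the geodesics. It only involves the profile at times proportionally larger than $T$, which will allow us to absorb it.

### 4.3 Output regularity on surfaces

**Theorem 4.3 (Regularity law).** *Let $M$ be a closed oriented surface with $\Lambda>0$ on which every closed geodesic has conjugate points. Then every steerable Schwartz kernel satisfies*
$$
\frac{a(K)}{\Lambda}\ \le\ \operatorname{reg}_M(K)\ \le\ \frac{a(K)}{\Lambda}+\frac12 .
$$

*Proof:* The first inequality follows from Theorem 4.1. For the second, let $a=a(K)<\infty$, and assume that all smooth inputs give outputs in $C^\beta$ for some $\beta>a/\Lambda+\frac12$. After subtracting a compactly supported steerable kernel, we may assume that $K$ vanishes near $0$.

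Choose a profile $k$ with decay rate $a$. Since $\mathcal C_k$ is continuous on $C^0$, the closed graph theorem gives $N$ and $\mathcal N$ as in Theorem 4.2. Lemma 3.3 provides a closed geodesic with $\lambda>0.95\Lambda$ and $(\beta-\frac12)\lambda>a$. For small $\varepsilon$,
$$
b:=\min\big\{a+\tfrac\varepsilon2,\ (\beta-\tfrac12)\lambda-(40N+7)\varepsilon\big\}>a .
$$
We have $B(r)=O(e^{-(a-\varepsilon/2)r})$. Apply Eq. (4) with $L=b$ and take the supremum over times at least $T$. This gives
$$
A(T)\le C_1e^{-bT}+C_1\sum_{j\ge1}A\big((1+jc)T\big)\qquad(T\ge T_0). \tag{5}
$$

Choose $p$ so large that $C_1\sum_{j\ge1}(1+jc)^{-p}\le\frac12$. For $T_1\ge\max(T_0,p/b)$, let $Y=\sup_{T\ge T_1}T^pA(T)$. This is finite because $k$ is Schwartz. Eq. (5) yields
$$
Y\le C_1T_1^pe^{-bT_1}+\tfrac12Y .
$$
Hence $A(T_1)\le2C_1e^{-bT_1}$ for all large $T_1$, which contradicts $b>a$. $\square$

In positive curvature, every geodesic has conjugate points by Sturm comparison. We obtain a dichotomy.

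**Corollary 4.4 (Positively curved spheres).** *Let $M$ be a 2-sphere of positive Gaussian curvature, and let $K$ be a steerable Schwartz kernel.*

1. *If $M$ has no hyperbolic closed geodesic, then $K$ preserves smoothness whenever $a(K)>0$. This case includes all metrics of revolution.*
2. *Otherwise, $K$ preserves smoothness if and only if $a(K)=\infty$. This case includes all triaxial ellipsoids and a $C^\infty$ open and dense subset of the positively curved metrics.*

*Proof:* By Lemma 3.3, the two cases are $\Lambda=0$ and $\Lambda>0$. Theorems 4.1 and 4.3 give the claims about $K$.

On a surface of revolution, a closed geodesic either carries a nonzero periodic normal Jacobi field or is an orbit of the rotation. In the latter case the curvature along it is a positive constant. It is not hyperbolic in either case.

The middle principal ellipse of a triaxial ellipsoid is hyperbolic [12, Section 3.5]. Knieper and Weiss [13] proved that a $C^\infty$ open and dense set of positively curved metrics on $S^2$ has positive topological entropy, which forces $\Lambda>0$. $\square$

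**The role of conjugate points:** This hypothesis cannot be dropped from Theorem 4.3. A closed surface of curvature $-1$ has $\Lambda=1$. In constant curvature, however, the Casimir operator commutes with $\varphi_t$ and $R_\theta$ and is elliptic on each weight. For integrable $k$, the operator $\mathcal C_k$ is bounded on $L^2$ and commutes with the Casimir operator. It therefore preserves smoothness.

### 4.4 Arbitrary dimensions

**Theorem 4.5 (Exact decay condition).** *Let $d\ge2$, let $K$ be a steerable Schwartz kernel on $\mathbb R^d$, and let $M_0$ be a triaxial ellipsoid. The following are equivalent:*

1. *$K$ preserves smoothness on every closed $d$-manifold, oriented if $G=\mathrm{SO}(d)$.*
2. *$K$ preserves smoothness on the product of $M_0$ with a flat $(d-2)$-torus.*
3. *$K$ decays faster than every exponential.*

*Proof:* Theorem 4.1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume 2.

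The frame bundle of the product reduces to $\mathrm{SO}(2)$, compatibly with the connection. On fields that are constant along the torus, $K\star$ acts as the convolution on $M_0$ with the marginal
$$
K_0(v)=\int_{\mathbb R^{d-2}}K(v,w)\,dw .
$$
This is an $\mathrm{SO}(2)$-steerable Schwartz kernel, so $a(K_0)=\infty$ by Corollary 4.4.

The restriction of the Fourier transform $\widehat K$ to $\mathbb R^2\times\{0\}$ equals $\widehat K_0$. It therefore has an entire extension that decreases rapidly in every tube $|\operatorname{Im}\zeta|\le b$. By steerability, the same holds on every real 2-plane through the origin, with uniform constants.

Every $\zeta\in\mathbb C^d$ lies in the complexification of such a plane. Cauchy's estimate thus bounds the homogeneous Taylor terms of $\widehat K$ at $0$ by $|P_j(\zeta)|\le C_b(|\zeta|/b)^j$ for every $b>0$. The series $\sum_jP_j$ is entire and agrees with all planar extensions. Hence $\widehat K$ extends holomorphically and decreases rapidly in every tube in $\mathbb C^d$. Shifting the contour in the inversion formula gives 3. $\square$

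### 4.5 Scale-steerable kernels

A kernel on $\mathbb R^2\setminus\{0\}$ that is steerable under $\mathbb R_{>0}\times\mathrm{SO}(2)$ satisfies
$$
K(rv)=r^{-2}\rho_{\rm out}(r)K(v)\rho_{\rm in}(r)^{-1}\qquad(r>0); \tag{6}
$$
see [1, Definition 7.3]. Implementations truncate such kernels. Let $\psi$ be smooth, equal to $1$ near $0$, positive on $[0,1)$ and zero on $[1,\infty)$. For $R\geq 2$, put
$$
K_R(v)=\psi(|v|/R)\,\big(1-\psi(|v|)\big)\,K(v).
$$

**Corollary 4.6 (Divergence of truncated scale-steerable convolutions).** *Let $M$ be as in Theorem 4.3, and let $K\ne0$ be steerable under $\mathbb R_{>0}\times\mathrm{SO}(2)$ for finite-dimensional field types. For $\beta>\frac12$ and $0<b<(\beta-\frac12)\Lambda$, there is a smooth field $f$ with*
$$
\limsup_{R\to\infty}\ e^{-bR}\,\|K_R\star f\|_{C^\beta}=\infty .
$$

*Proof:* Otherwise, the uniform boundedness principle gives one $N$ for which all profiles of $K_R$ satisfy the hypothesis of Theorem 4.2 with $\mathcal N=O(e^{bR})$. Choose $\lambda$ close to $\Lambda$ and $\varepsilon$ small, so that
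$$
(\beta-\tfrac12)\lambda-(40N+7)\varepsilon>(1+c)b .
$$
Apply Eq. (4) at $T=R/(1+c)$, where the sum vanishes. By Eq. (6), both $B(T-2)$ and $\|k\|_J$ grow at most polynomially in $R$. The right-hand side of Eq. (4) is therefore exponentially small. However, Eq. (6) also gives $|k(T)|\ge R^{-C}$ for some profile and all large $R$, a contradiction. $\square$

## 5 Relation to the literature

**Convolutions through the exponential map:** Compactly supported scalar kernels were used for smoothing by Greene and Wu [3]. The related spherical mean operators were studied by Sunada [4]. Sommer and Bronstein [2] describe network layers by flows on the frame bundle, as in Eq. (1). The closest earlier result is Theorem 7.7 of [1], which covers general kernel fields of compact support. We are not aware of an earlier necessary decay condition. Kernels defined through the Laplacian, such as the Matérn kernels of [14], give different operators and do preserve smoothness.

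**Conjugate points in integral geometry:** Stefanov and Uhlmann [5] and Monard, Stefanov and Uhlmann [6] showed that the normal operator of the geodesic X-ray transform moves singularities between conjugate points. Our wave packet calculation is guided by this picture. Their geodesics have bounded length, so smooth inputs stay smooth. Here arbitrarily long geodesics accumulate and create singularities from smooth inputs.

**Decay against expansion:** A regularity exponent given by the ratio of a decay rate to an expansion rate is classical for the Weierstrass function [7]. The new point of Theorem 4.3 is that this obstruction survives the average over all directions, for every Schwartz kernel and every field type. Lemma 3.3 follows Katok [8]; the approximation of Lyapunov exponents for diffeomorphisms is due to Wang and Sun [10].

## Conclusion

**Summary:** Among steerable Schwartz kernels, the compact support assumption of [1] can be relaxed to superexponential decay, and no further if all closed manifolds are admitted. The restriction already applies on generic positively curved spheres. There the guaranteed output regularity is determined, up to half a derivative, by the kernel's decay and the instability of the geodesic flow.

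**Outlook:** We have not closed the gap of half a derivative in Theorem 4.3. Kernels with only polynomial decay are treated only in the truncated setting of Corollary 4.6. The case $a(K)=\Lambda=0$ also remains open in general.

## Appendix A: Proof of Theorem 4.2 – the focusing inequality

Throughout, $T$ is large, and implicit constants are independent of $T$ and $k$. A term is *negligible* if, for each $L$, it is $O(e^{-LT}\|k\|_J)$ for some $J$.

### A.1 Coordinates and test fields

Let $\gamma$ be the closed geodesic, with primitive length $\ell$. It has normal Jacobi fields $U,S$ with
$$
U(x+\ell)=\mu U(x),\qquad S(x+\ell)=\mu^{-1}S(x),\qquad|\mu|=e^{\lambda\ell}.
$$
Since $\gamma$ has conjugate points, Sturm separation gives a zero of $S$. We arrange that $S(0)=0$ and $S'(0)=U(0)=1$.

Use Fermi coordinates $(x,n)$ along $\gamma$, and let $\theta$ be the angle from $\partial_x$. The metric is $\mathcal G^2dx^2+dn^2$, where $\mathcal G=1-\frac12\kappa(x)n^2+O(n^3)$ and $\kappa$ is the curvature along $\gamma$. A unit speed geodesic satisfies
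$$
\ddot n=n\cdot(\text{a smooth function of position and direction}). \tag{7}
$$
If it is a graph $n(x)$ with $Z=|n|+|n'|$ small, then $n''+\kappa n=O(Z^2)$, and its length element is $(1+O(Z^2))\,dx$. Let $n_0$ be the Jacobi field with the same data at $x_0$. Variation of constants gives
$$
|n-n_0|(x)+|n'-n_0'|(x)\lesssim\Big|\int_{x_0}^xe^{\lambda|x-z|}Z(z)^2\,dz\Big|. \tag{8}
$$

Put $q=e^{\varepsilon T}=e^{\lambda cT}$. The zeros of $U$ and the parameters of self-intersections of $\gamma$ form a finite set modulo $\ell$. We may assume that $T$ has distance at least $1/q$ from this set. Otherwise, increase $T$ by $O(1/q)$, which changes $k(T)$ by $O(B(T)/q)$.

The zeros of $U$ are simple and the self-intersections are transversal. Hence
$$
q^{-1}e^{\lambda T}\lesssim|U(T)|\lesssim e^{\lambda T},
$$
and all other strands of $\gamma$ have distance $\gtrsim1/q$ from $\gamma(T)$.

Define
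$$
\omega=q^{40},\quad \xi=\omega|U(T)|,\quad \sigma=\frac{q^3}{\xi},\quad h=\frac{q^2}{\sqrt\xi},\quad W=\frac1{q\sqrt\xi},\quad \tau=q^{-5}.
$$
Write $\sigma'=\sigma|U(T)|=q^{-37}$. These parameters satisfy
$$
\xi\gtrsim q^{39}e^{\lambda T},\qquad hW=\sigma q^{-2},\qquad W^2=\sigma q^{-5},\qquad \sigma\ll W\ll\sigma'.
$$

Fix $1<b_0<\min(2,|\mu|)$ and a nonzero smooth function $\chi\ge0$ supported in $[1,b_0]$. Fix a smooth $\chi_0\ge0$ supported in $[-1,1]$ with $\chi_0(0)=\int\chi_0=1$. Our test fields, supported near $\gamma(0)$ and $\gamma(T)$, are
$$
\begin{aligned}
E&=\chi_0\Big(\frac xh\Big)\,\chi\Big(\frac n\sigma\Big)\,e^{-i\xi n}\,e^{-im'\theta},\\
F&=\chi_0\Big(\frac{x-T}\tau\Big)\,\chi\Big(\frac{n}{\sigma U(T)}\Big)\,e^{i\xi n/U(T)}\,e^{im\theta}.
\end{aligned}
$$
Note that $\|F\|_{C^j}\lesssim\omega^j$ for each $j$.

### A.2 Returns are rare

**Lemma A.1 (Rare returns).** *For every $v\in SM$ and every interval $I$ of length $cT$,*
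$$
\int_I|F(\varphi_tv)|\,dt\lesssim\tau .
$$

*Proof:* Suppose first that $|\dot n|\ge q^{-30}$ whenever the geodesic meets the support of $F$ during $I$. By Eq. (7), $\dot n$ changes by at most a factor of two within a fixed time of each such visit. Each unit of time therefore contributes $O(\sigma'q^{30})=O(q^{-7})$. The total is $O(Tq^{-7})\lesssim\tau$.

Otherwise, after possibly reversing it, the geodesic is a graph with $Z\lesssim q^{-30}$ at some time in $I$. Eq. (8) and a continuity argument give $Z\lesssim q^{-29}$ and $n=n_0+O(q^{-58})$ throughout $I$. The geodesic can then meet the support of $F$ only where
$$
x\in T+\ell\mathbb Z+[-\tau,\tau],\qquad \sigma'/2\le|n_0(x)|\le3\sigma'.
$$
For fixed $x$, we have $n_0(x+j\ell)=\alpha_+\mu^j+\alpha_-\mu^{-j}$. Apart from $O(1)$ indices $j$, one term dominates the other by a factor of two. The second condition therefore holds for only $O(1)$ indices, uniformly in $\alpha_\pm$. Integrating over $x\in[T-\tau,T+\tau]$ proves the claim. $\square$

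### A.3 Evaluating the convolution on the test fields

We estimate the pairing $\mathcal P=\int_{SM}E\,\mathcal C_kF$, taken with Liouville measure, in two ways.

**Step 1: the upper bound.** Split the output, expressed in the Fermi frame, into a part with $n$-frequencies below $\xi/2$ and a remainder. The remainder is $O(\xi^{-\beta}\|\mathcal C_kF\|_{C^\beta})$. The contribution of the first part gains every power of $(\sigma\xi)^{-1}=q^{-3}$. Hence
$$
|\mathcal P|\lesssim h\sigma\,\xi^{-\beta}\,\mathcal N\omega^N. \tag{9}
$$

**Step 2: only aligned geodesics contribute.** Extend $k$ smoothly to $\mathbb R$ by $k(-t)=(-1)^{m+m'}k(t)$. Eq. (2) and the substitution $v\mapsto-v$ give
$$
\mathcal P=\pi\int_{SM}EH,\qquad H(v)=\int_{\mathbb R}k(t)F(\varphi_tv)\,dt .
$$
The product $EH$ is invariant under $v\mapsto-v$. The $j$-th derivative of $H$ along the flow is $O(\|k\|_j)$.

Disintegrate the integral over the geodesic segments in a fixed small ball around $\gamma(0)$. Suppose a segment meets the support of $E$ with $|\dot n|\ge W/2$. By Eq. (7), $|\dot n|\ge W/4$ on the segment, and all higher time derivatives of $n$ are $O(|\dot n|)$. Use $n$ as the integration variable. Each derivative of the amplitude multiplying $e^{-i\xi n}$ costs
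$$
O\big(\sigma^{-1}+(hW)^{-1}\big)=O(\xi/q).
$$
Repeated integration by parts shows that the integral over the segment is negligible.

Up to reversal, every other segment that meets the support of $E$ is a graph with
$$
n(0)=y,\qquad n'(0)=w+yU'(0),\qquad|w|\le W .
$$
Thus $\mathcal P=2\pi\mathcal P_+$ up to a negligible term, where $\mathcal P_+$ is the integral of $EH$ over these graphs.

Use $(x,y,w)$ as coordinates, and let $v_{y,w}$ be the unit tangent of the graph at $x=0$. On the support of $E$, we have $n=y+wx+O(\sigma h)$. In particular, $y/\sigma$ lies within $O(q^{-2})$ of $[1,b_0]$. The Liouville density $D$ is smooth and equals $1+O(h)$. Therefore
$$
ED=\chi_0(x/h)\,\chi(y/\sigma)\,e^{-i\xi(y+wx)}+O(q^{-2}). \tag{10}
$$
With $s=s(x,y,w)=O(h)$ denoting the arclength from $x=0$,
$$
\mathcal P_+=\iiint_{|w|\le W}ED\int_{\mathbb R}k(t-s)\,F(\varphi_tv_{y,w})\,dt\;dx\,dy\,dw. \tag{11}
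$$

**Step 3: the times $-(1+c)T\le t\le0$ are negligible.** Put $\Omega=\omega e^{0.96\lambda T}$. We claim that, for these times,
$$
\big|\partial_y^jF(\varphi_tv_{y,w})\big|\lesssim\Omega^j. \tag{12}
$$
Use Eq. (3) with $\Lambda'=\lambda/0.95$. It gives the claim directly if $|t|\le T/10$.

Otherwise, write $\varphi_t=\varphi_{t+T/10}\circ\varphi_{-T/10}$. Since $|t+T/10|\le0.91T$, the $j$-th derivatives of $F\circ\varphi_{t+T/10}$ are $O(\Omega^j)$.

Consider the curve $y\mapsto\varphi_{-T/10}v_{y,w}$. At $y=w=0$, its derivative is the Jacobi datum $(U,U')(-T/10)$, which is bounded. The second derivatives of $\varphi_{-T/10}$ are $O(e^{0.22\lambda T})$, while $|y|+|w|\lesssim e^{-\lambda T/2}$. The first derivative of the curve is therefore bounded throughout the domain. For $j\ge2$, its $j$-th derivative is $O(e^{0.11j\lambda T})=O(\Omega^{j-1})$. The chain rule proves Eq. (12).

Now integrate by parts in $y$ in Eq. (11), at fixed $x,w,t$. The phase is $-\xi n$, where $\partial_yn=1+O(h)$ and the higher derivatives of $n$ are bounded. Since $\Omega+\sigma^{-1}\lesssim\xi/q$, each integration gains a factor $1/q$. These times thus contribute a negligible term.

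**Step 4: the first passage.** For $0\le x\le(1+c)T+1$, we have $\sigma e^{\lambda x}\lesssim q^2\sigma'\to0$. Also $W^2/\sigma\to0$. Eq. (8) and a continuity argument give $Z\lesssim\sigma e^{\lambda x}+We^{-\lambda x}\lesssim q^{-35}$ and
$$
n(x)=yU(x)+wS(x)+O\big(\sigma^2e^{2\lambda x}+W^2e^{\lambda x}\big). \tag{13}
$$
Arclength and $x$ differ by $O(Tq^{-70})$.

In this range, the geodesic can meet the support of $F$ only if $|x-T-j\ell|\le\tau$ for an integer $j$. There $U(x)=\mu^jU(T)(1+O(q\tau))$. Hence, uniformly in $j$,
$$
\frac{n(x)}{\sigma U(T)}=\mu^j\Big(\frac y\sigma+o(1)\Big)+o(1).
$$
Because $b_0<|\mu|$, this lies outside $[1,b_0]$ unless $j=0$.

For $j=0$, Eq. (13) gives the sharper estimate $n(x)/U(T)=y+O\big(1/(q\xi)\big)$. Consequently,
$$
\int_0^{(1+c)T}k(t)F(\varphi_tv_{y,w})\,dt=\tau k(T)\,\chi(y/\sigma)\,e^{i\xi y}+O\big(\tau q^{-1}B(T-2)\big).
$$

Split the times $|t|\ge(1+c)T$ into intervals of length $cT$ and apply Lemma A.1. With
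$$
\mathcal E=q^{-1}B(T-2)+\sum_{j\ge1}A\big((1+jc)T\big),
$$
we obtain
$$
\int_{\mathbb R\setminus[-(1+c)T,\,0]}k(t)F(\varphi_tv_{y,w})\,dt=\tau k(T)\,\chi(y/\sigma)\,e^{i\xi y}+O(\tau\mathcal E). \tag{14}
$$

**Step 5: conclusion.** The $(x,y,w)$-domain in Eq. (11) has volume $O(h\sigma W)=O(q\sigma/\xi)$. After Step 3, only times $|t|\ge T-1$ contribute. Replacing $k(t-s)$ by $k(t)$ changes the inner integral by $O(hB(T-2))$. Since $qh\lesssim\tau/q$, the resulting error is $O(\sigma\tau\mathcal E/\xi)$.

By Eq. (14) and $|k(T)|\le B(T-2)$, the remainder in Eq. (10) causes an error of the same size.

Integrate the main term of Eq. (10) over $x$ first. This produces the factor $h\,\widehat\chi_0(\xi hw)$, whose $L^1$ norm in $w$ is $O(1/\xi)$. Inserting Eq. (14) and using $\xi hW=q$, we find
$$
\mathcal P_+=\frac{\sigma\tau}{\xi}\Big(k(T)\,\|\chi\|_{L^2}^2\int_{-q}^{q}\widehat\chi_0+O(\mathcal E)\Big)+\text{negligible}.
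$$
The integral tends to $2\pi\chi_0(0)=2\pi$. Comparison with Eq. (9) gives
$$
|k(T)|\lesssim\mathcal N\,q^{40N+7}\,\xi^{\frac12-\beta}+\mathcal E+\text{negligible}.
$$
Since $\xi\gtrsim e^{\lambda T}$ and $\beta>\frac12$, this is Eq. (4). $\square$

## Appendix B: Proof of Lemma 3.3 – approximation by closed geodesics

We include the closing argument since it is usually stated for diffeomorphisms.

Through each $v\in SM$, choose a small disc $\Sigma_v$ tangent to the plane of normal Jacobi data, parametrized smoothly in $v$. The flow induces uniformly $C^2$ local maps $P_v:\Sigma_v\to\Sigma_{\varphi_1v}$. They satisfy $P_v(0)=0$ and $\det dP_v(0)=1$, and have flight time $1+O(|z|)$ at $z$.

The uniform growth rate of a continuous cocycle over a compact system is attained by an ergodic measure [11]. Some ergodic $\varphi_1$-invariant measure therefore gives the cocycle $dP_v(0)$ the exponents $\pm\Lambda$.

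Fix $\varepsilon\ll\Lambda$. By the Oseledets–Pesin reduction and the tempering lemma [9, Section S.2], there are, almost everywhere, measurable matrices $C(v)$ and numbers $0<r(v)\le1$ such that:

- $\|C(v)^{\pm1}\|\le1/r(v)$ and $e^{-\varepsilon}\le r(\varphi_1v)/r(v)\le e^{\varepsilon}$;
- $C(\varphi_1v)^{-1}dP_v(0)C(v)$ is diagonal, and the logarithms of the moduli of its two entries are within $\varepsilon$ of $\Lambda$ and $-\Lambda$.

Lusin's theorem and Poincaré recurrence give a point $v$ and integers $p\to\infty$ along which $\varphi_pv$, $C(\varphi_pv)$ and $r(\varphi_pv)$ converge to $v$, $C(v)$ and $r(v)$. Put $r_i=r(\varphi_iv)$ for $0\le i<p$. Close the chain of maps $P_{\varphi_iv}$ by flowing from $\Sigma_{\varphi_pv}$ to $\Sigma_v$.

In the coordinates $C(\varphi_iv)$, these maps take the form $z\mapsto D_iz+g_i(z)$ for $i\in\mathbb Z/p$, with $D_i$ diagonal as above. Choose $\delta$ small and then $p$ large. On the square $|z|_\infty\le\delta r_i^3$, we then have
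$$
\operatorname{Lip}(g_i)\le\varepsilon,\qquad|g_i(0)|_\infty\le\varepsilon\delta r_i^3 .
$$

Solve the periodic system $z_{i+1}=D_iz_i+g_i(z_i)$ backwards for the expanding coordinate and forwards for the contracting one. This defines a contraction of the product of the squares into itself. Its fixed point is a closed geodesic, possibly traversed repeatedly, of length $p(1+O(\delta))$.

At each step, the derivative preserves the cone $|z^{(2)}|\le|z^{(1)}|$ and expands it by at least $e^{\Lambda-\varepsilon}-\varepsilon$. The geodesic is therefore hyperbolic, with exponent at least $\Lambda-O(\varepsilon+\delta)$. $\square$

## References

[1] M. Weiler, P. Forré, E. Verlinde, M. Welling. Coordinate independent convolutional networks: Isometry and gauge equivariant convolutions on Riemannian manifolds. arXiv:2106.06020, 2021.

[2] S. Sommer, A. Bronstein. Horizontal flows and manifold stochastics in geometric deep learning. arXiv:1909.06397, 2019.

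[3] R. E. Greene, H. Wu. $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. *Ann. Sci. École Norm. Sup.* 12, 1979.

[4] T. Sunada. Spherical means and geodesic chains on a Riemannian manifold. *Trans. Amer. Math. Soc.* 267, 1981.

[5] P. Stefanov, G. Uhlmann. The geodesic X-ray transform with fold caustics. *Anal. PDE* 5, 2012.

[6] F. Monard, P. Stefanov, G. Uhlmann. The geodesic ray transform on Riemannian surfaces with conjugate points. *Comm. Math. Phys.* 337, 2015.

[7] G. H. Hardy. Weierstrass's non-differentiable function. *Trans. Amer. Math. Soc.* 17, 1916.

[8] A. Katok. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS* 51, 1980.

[9] A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*, with a supplement by A. Katok and L. Mendoza. Cambridge University Press, 1995.

[10] Z. Wang, W. Sun. Lyapunov exponents of hyperbolic measures and hyperbolic periodic orbits. *Trans. Amer. Math. Soc.* 362, 2010.

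[11] S. J. Schreiber. On growth rates of subadditive functions for semiflows. *J. Differential Equations* 148, 1998.

[12] W. Klingenberg. *Riemannian Geometry*, 2nd edition. De Gruyter, 1995.

[13] G. Knieper, H. Weiss. $C^\infty$ genericity of positive topological entropy for geodesic flows on $S^2$. *J. Differential Geom.* 62, 2002.

[14] V. Borovitskiy, A. Terenin, P. Mostowsky, M. P. Deisenroth. Matérn Gaussian processes on Riemannian manifolds. arXiv:2006.10160, 2020.
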